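# The Rational Rank of the Knots Governs the Approximation Error of Piecewise-Linear Threshold Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold method for ordinal regression learns a real-valued score jointly with bias parameters and then cuts the score into classes. Yamasaki and Tanaka (2024) observed that, under a piecewise-linear loss, the learned score piles up on a few points and classification suffers. We show that this damage is governed by an arithmetic invariant of the loss: the dimension $r$ of the span of its knots over $\mathbb Q$.

For homoscedastic unimodal data with many classes, we give an exact formula for the number of adjacent bias parameters that can merge. With Gaussian noise of standard deviation $\sigma$ classes, the excess absolute error of an all-threshold loss is $O(\sigma^{2/r-1})$. For near-minimizers, this exponent is sharp for every $r$. For both all-threshold and immediate-threshold losses, the worst-case ratio to the Bayes error tends to one as $\sigma\to\infty$ if and only if the knots are incommensurable. For the hinge loss, we also solve the learning problem for arbitrary data by reducing it to a shortest path problem.

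## 1 Introduction

*Ordinal regression* is classification with ordered labels, such as ages or ratings. *Threshold methods* are a standard approach to it (Gutiérrez et al., 2016). They fit a *one-dimensional transformation* (*1DT*) of the input together with one *bias parameter* per class boundary, usually with an *all-threshold* (*AT*) or *immediate-threshold* (*IT*) loss (Rennie and Srebro, 2005). Support vector ordinal regression is the case of the hinge loss (Shashua and Levin, 2003; Chu and Keerthi, 2007).

Yamasaki and Tanaka (2024) asked how the data and the loss determine the approximation error of these methods. They conjectured that ordinary non-increasing losses work well on homoscedastic unimodal data, and they singled out *piecewise-linear* (*PL*) losses as the exception. Their evidence for the exception was an exact three-class example and experiments. This leaves open how many classes are merged, what the merging costs, and whether piecewise linearity is its real cause.

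We answer these questions. With many classes and Gaussian noise of large scale, the results take the following form.

- The hinge loss can raise the mean absolute error by 11% in AT form, and by an unbounded factor in IT form.
- Every PL loss with commensurable knots, such as $(1-u)_++(1.4-u)_+$, can lose a constant factor.
- Every PL loss with incommensurable knots, such as $(1-u)_++(\sqrt2-u)_+$, has vanishing relative excess error.
- With three rationally independent knots, even the additive excess error vanishes.

Section 2 gives the formulation and related works, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 Preparation

### 2.1 Formulation of Ordinal Regression Tasks and Ordinal Data

Let $X$ be the input and $Y\in[K]:=\{1,\ldots,K\}$ the label, with $K\ge3$. A classifier $f$ has *task risk* $\mathbb E[\ell(f(X),Y)]$, whose minimum is the *Bayes error*. We use $\ell_{\rm ab}(k,l)=|k-l|$ and $\ell_{\rm zo}(k,l)=\mathbb 1(k\ne l)$.

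Sections 3.1 and 3.2 allow any distribution of $(X,Y)$. Sections 3.3 and 3.4 use the following model.

**Definition 1.** Fix a positive Lipschitz density $\pi$ on $[0,1]$. Fix a noise variable $\xi$ with distribution function $F$ and exponentially bounded tails, whose density is continuous, positive, even, and non-increasing on $[0,\infty)$. The *homoscedastic data* with $K$ classes are
$$
X/K\sim\pi,\qquad Y=\min\{K,\max\{1,\lceil X+\xi\rceil\}\},\tag{1}
$$
where $\xi$ is independent of $X$.

The conditional distribution of $\lceil X+\xi\rceil$ is unimodal. Logistic noise gives the cumulative logit model with equal intervals, which is a basic homoscedastic example of Yamasaki and Tanaka (2024).

### 2.2 Formulation of Threshold Methods

For a 1DT $a$ and a bias vector $\boldsymbol b\in\mathbb R^{K-1}$, the *surrogate risk* is
$$
R(a,\boldsymbol b)=\mathbb E\sum_{k=1}^{K-1}\bigl[w_k^+(X)\varphi(a(X)-b_k)+w_k^-(X)\varphi(b_k-a(X))\bigr].\tag{2}
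$$
An AT loss has $w_k^+=\Pr(Y>k\mid X)$ and $w_k^-=\Pr(Y\le k\mid X)$. An IT loss has $w_k^+=\Pr(Y=k+1\mid X)$ and $w_k^-=\Pr(Y=k\mid X)$.

The *learning procedure* minimizes $R$ over all measurable $a$ and over $\boldsymbol b$, with or without the constraint $b_1\le\cdots\le b_{K-1}$. We call these the *ordered* and *non-ordered* classes. A common translation of $a$ and $\boldsymbol b$ leaves $R$ unchanged. A pair with $R\le\inf R+\Gamma/K$ is a *$\Gamma$-minimizer*, so exact minimizers are the case $\Gamma=0$.

The *labeling procedure* predicts $h_{\rm thr}(a(x);\boldsymbol t)=1+\sum_k\mathbb 1(a(x)\ge t_k)$, with $\boldsymbol t\in\mathbb R^{K-1}$ chosen to minimize the task risk (Yamasaki, 2023). The infimum over $\boldsymbol t$ is the *approximation error* of $a$.

We study
$$
\varphi(u)=\sum_{i=1}^I\lambda_i(c_i-u)_+,\qquad \lambda_i>0,\quad c_1<\cdots<c_I,\quad c_i\neq0,\quad c_I>0.\tag{3}
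$$
Up to an additive constant, these are all the non-negative, convex, non-increasing PL functions that are classification calibrated (Bartlett et al., 2006).

**Definition 2.** The *rank* $r$ of $\varphi$ is the dimension over $\mathbb Q$ of the span of its knots $c_1,\ldots,c_I$. We write $\mathcal C=\{\pm c_1,\ldots,\pm c_I\}$, $\mathcal D=\{c-c':c,c'\in\mathcal C\}$, and $\bar\gamma=\max\mathcal D$.

### 2.3 Research Objectives of This Work and Related Works

Yamasaki and Tanaka (2024, Theorem 8) bound the number of knots of the conditional surrogate risk in terms of the number of distinct bias parameters. That bound alone implies no loss of accuracy, since $K$ values of the 1DT can suffice. The issue is whether the *learned* bias parameters merge. Their Example 1 settles this for the Hinge-IT loss with $K=3$. We aim to settle it for general $K$ and $\varphi$, and to compute the resulting error.

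Pedregosa et al. (2017) prove consistency results when each class boundary has its own decision function, and they discuss the obstruction caused by shared biases. Finocchiaro et al. (2024) show that every polyhedral surrogate embeds a discrete loss. Their theory treats predictions chosen separately at each input, whereas $\boldsymbol b$ depends on the whole distribution. Later work on unimodal ordinal data studies likelihood models and regularization (Yamasaki, 2025, 2026). We know of no earlier result connecting the approximation error to rational dependence among the knots.

Several of our tools are classical. Rounding with a common random shift is standard in integer programming (Bertsimas et al., 1999), and the quadrangle inequality is standard in dynamic programming (Yao, 1980). Our use of a minimal energy at prescribed slope is inspired by the Frenkel–Kontorova model (Aubry and Le Daeron, 1983). We also use Dirichlet's pigeonhole argument and the norm bound for algebraic numbers (Schmidt, 1980).

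## 3 Analyses

### 3.1 Losses of Rank One

When the knots are commensurable, concentration on a lattice costs no surrogate risk, whatever the data.

**Theorem 1.** *Let $r=1$, let $\Delta\mathbb Z$ with $\Delta>0$ be the group generated by $\mathcal D$, and fix $c\in\mathcal C$. For $\theta\in[0,1)$, put*
$$
a^\theta=c+\Delta\lfloor(a-c)/\Delta+\theta\rfloor,\qquad b_k^\theta=\Delta\lfloor b_k/\Delta+\theta\rfloor .
$$
*Then $(a,\boldsymbol b)=\int_0^1(a^\theta,\boldsymbol b^\theta)\,d\theta$ and $R(a,\boldsymbol b)=\int_0^1R(a^\theta,\boldsymbol b^\theta)\,d\theta$. Hence, in either class, every minimizer is an average of minimizers with $a\in c+\Delta\mathbb Z$ and $b_k\in\Delta\mathbb Z$.*

### 3.2 Analysis for Special Instances: Hinge-AT and -IT Losses

Let $\ell=\ell_{\rm ab}$ for the AT loss and $\ell=\ell_{\rm zo}$ for the IT loss. Put
$$
U_k=\mathbb E[\ell(k,Y)\mathbb 1(Y>k)\mid X],\quad L_k=\mathbb E[\ell(k,Y)\mathbb 1(Y<k)\mid X],\quad d(k,l)=\mathbb E\min\{U_k,L_l\}.\tag{4}
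$$
A *path* is a sequence $1=k_0<\cdots<k_J=K$. Its length is $\sum_{j}d(k_{j-1},k_j)$.

**Theorem 2.** *Let $\varphi(u)=(1-u)_+$ and use the ordered class. For any data, the following hold.*

**(a1)** *The minimum of $R$ is twice the length of a shortest path. Each shortest path gives the minimizer*
$$
b_k=2(j-1)\ \text{ for }k_{j-1}\le k<k_j,\qquad a=2\,\#\{j\in[J]:L_{k_j}<U_{k_{j-1}}\}-1.\tag{5}
$$

**(a2)** *Suppose that the shortest path is unique, all conditional label probabilities are positive, and $L_{k_j}\ne U_{k_{j-1}}$ almost surely for every $j$. Then (5) is the only minimizer, up to translation and null sets.*

**(a3)** *The path through all $K$ labels is shortest if and only if $d(k-1,k)+d(k,k+1)\le d(k-1,k+1)$ for $k=2,\ldots,K-1$.*

For the IT loss with $K=3$, (a3) is the phase transition found by Yamasaki and Tanaka (2024). With more classes, the collapse can be far more severe.

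**Example 1.** Let $X$ be uniform on $[K]$, with $K\ge4$, and put $\varepsilon=K^{-1/2}$. Let $Y=X$ with probability $1-\varepsilon$, and let $Y$ be uniform otherwise. These data are unimodal. For the IT loss, the points $x\le k$ and $k<x<l$ give
$$
Kd(k,l)\ge\varepsilon k(K-k)/K+(1-\varepsilon)(l-k-1).
$$
A path with $J$ edges therefore has length at least $\{\varepsilon J^2/8+(1-\varepsilon)(K-1-J)\}/K$. Since $d(1,K)\le1$, a shortest path has $J=O(\sqrt K)$. The 1DT (5) takes at most $J+1$ values, and $Y$ is uniform. Thus its misclassification rate tends to one while the Bayes rate tends to zero.

### 3.3 Overlap of Bias Parameters for Losses of Any Rank

For the data (1), put $A(t)=F(t)$ for an AT loss and $A(t)=F(t)-F(t-1)$ for an IT loss. Define
$$
W(u,t)=A(t)\varphi(u)+A(-t)\varphi(-u),\tag{6}
$$
$$
e(s)=\inf\Bigl\{\int_{\mathbb R}W(v(t),t)\,dt\ :\ v(t+1)=v(t)+s\Bigr\},\qquad s>0.\tag{7}
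$$
Thus $e(s)$ is the limiting surrogate risk when adjacent biases differ by $s$. Lemma 1 shows that the minimizers of $e$ form a compact interval in $(0,\infty)$, possibly a single point. Let $\rho$ be its midpoint.

A *word* is a finite sequence of *letters* $\gamma_j\in\mathcal D$. Its *cost* at slope $s$ is $\sum_j\lceil\gamma_j/s\rceil$. Define the positive integers
$$
M(s)=\min\Bigl\{\sum_j\lceil\gamma_j/s\rceil\ :\ \gamma_j\in\mathcal D,\ \sum_j\gamma_j>0\Bigr\},\qquad M=M(\rho).\tag{8}
$$
Finally, let $\omega(y)=\mathbb E|y+\xi|-\mathbb E|\xi|$ for $y\ge0$, and $\omega(y)=0$ for $y<0$.

**Theorem 3.** *Consider the data (1), an AT or IT loss of the form (3), and either class of bias vectors. For each $\Gamma\ge0$, there is a constant $C$, independent of $K$, such that every $\Gamma$-minimizer has the following properties.*

**(b1)** *We have $b_{k+M}>b_k$ for all but at most $C$ indices $1\le k\le K-1-M$.*

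**(b2)** *Some threshold labeling $f=h_{\rm thr}(a(\cdot);\boldsymbol t)$ satisfies $\mathbb E(|f(X)-X|-M/2-3)_+\le C/K$. Its absolute task risk exceeds the Bayes error by at most $\omega(M/2+5)+C/K$.*

*Moreover:*

**(b3)** *For some fixed $\Gamma$ and every $K$, there is a $\Gamma$-minimizer in which runs of $M$ equal biases recur with a period independent of $K$.*

**(b4)** *We have $M(s)\le2r\lceil(\bar\gamma/s)^{1/r}\rceil$ for all $s>0$.*

By (b1) and (b3), $M$ is exactly the greatest length of a run of merged biases that can occur unboundedly often. It does not depend on the input density $\pi$.

The mechanism is that near-minimizers must essentially preserve the order of the points $\rho k+c$, $c\in\mathcal C$, when these are replaced by $b_k+c$. Moving $\lceil\gamma/\rho\rceil$ indices therefore changes the bias by at least $\gamma$. With incommensurable knots, forward and backward moves can nearly cancel and still leave a positive gain. This forces nearby biases apart.

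### 3.4 Approximation Error

Let $\xi\sim N(0,\sigma^2)$ and $\ell=\ell_{\rm ab}$. As $K\to\infty$, the Bayes error tends to $\mathrm{Bayes}(\sigma)=\sigma\sqrt{2/\pi}$. Put
$$
\mathcal E_\Gamma(\sigma)=\limsup_{K\to\infty}\ \sup_{\Gamma\text{-minimizers}}(\text{approximation error}-\text{Bayes error}),\qquad \mathcal E(\sigma)=\sup_{\Gamma\ge0}\mathcal E_\Gamma(\sigma).
$$
Let $\nu=\sigma$ for an AT loss and $\nu=\sigma\sqrt{\log\sigma}$ for an IT loss. Write $\Phi$ for the standard normal distribution function.

We call the knots *badly approximable* if there is $\kappa>0$ such that every nonzero number $\sum_in_ic_i$, with integers $n_i$, satisfies
$$
\Bigl|\sum_in_ic_i\Bigr|\ge\kappa\,(\max_i|n_i|)^{1-r}.\tag{9}
$$
Taking field norms shows that this holds when the knots span a number field of degree $r$. An example is $c_i=2^{(i-1)/r}$, $i\in[r]$.

**Theorem 4.** *Fix a loss (3). As $\sigma\to\infty$, the following hold with constants depending only on $\varphi$.*

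**(c1)** *Every minimizer $s$ of $e$ satisfies $1/s\asymp\nu$.*

**(c2)** *If $r=1$, then $\mathcal E_0(\sigma)\asymp\mathcal E(\sigma)\asymp\nu$.*

**(c3)** *For the hinge loss,*
$$
1+\frac{\mathcal E_0(\sigma)}{\mathrm{Bayes}(\sigma)}\ge(1-o(1))\times
\begin{cases}
\sqrt{\dfrac\pi2}\,\dfrac{4\Phi(q)-1-q^2}{2q}\approx1.11&\text{(AT)},\\[2mm]
\tfrac12\sqrt{\pi\log\sigma}&\text{(IT)},
\end{cases}
$$
*where $q\approx0.84$ is the positive root of $(1-q^2)\Phi(q)=q\Phi'(q)$.*

**(c4)** *If $r\ge2$, then $\mathcal E(\sigma)=O(\nu^{2/r}/\sigma)$.*

**(c5)** *If $r\ge2$ and the knots are badly approximable, then $\limsup_{\sigma\to\infty}\sigma\,\mathcal E(\sigma)/\nu^{2/r}>0$.*

In particular, $\mathcal E_0(\sigma)/\mathrm{Bayes}(\sigma)\to0$ if and only if $r\ge2$. In this regime, the PL losses that must be excluded from the conjecture of Yamasaki and Tanaka (2024) are exactly those with commensurable knots. The upper bound (c4) needs no Diophantine condition.

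## 4 Conclusion and Future Works

We determined how PL losses merge bias parameters and bounded the resulting error. Theorems 1 and 2 show that commensurable knots produce lattice solutions for all data, and they solve the hinge case exactly. Theorem 3 gives the exact size of the overlap for every loss (3) on homoscedastic data. Theorem 4 shows that the rank of the knots sets the exponent of the error.

These results have three limits. First, we let $K\to\infty$ before $\sigma\to\infty$, and the constant in Theorem 3 is not explicit. Second, (c2) and (c3) concern the worst exact minimizer, while (b3) and (c5) use pairs within $O(1/K)$ of the minimum. We have not shown that exact minimizers attain the latter two bounds. Third, the lower bounds rely on exactly tied 1DT values, which a numerical solver may fail to tie. Explicit finite-$K$ bounds and heteroscedastic data are natural next steps.

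## Appendix A: Proofs of Theorems

### Proof of Theorem 1

Let $\theta$ be uniform on $[0,1)$. Then $\mathbb E\lfloor y+\theta\rfloor=y$, and $\lfloor y+\theta\rfloor-\lfloor y'+\theta\rfloor$ equals $\lfloor y-y'\rfloor$ or $\lceil y-y'\rceil$. So $a^\theta(x)-b_k^\theta$ has mean $a(x)-b_k$ and is supported on two adjacent points of $c+\Delta\mathbb Z$.

Since $\mathcal C\subset c+\Delta\mathbb Z$, both $\varphi(u)$ and $\varphi(-u)$ are affine between these two points. Averaging therefore preserves every term of (2). Rounding also preserves the order constraint, so almost every rounding of a minimizer is a minimizer. ∎

### Proof of Theorem 2

**Proof of (a1).** By Theorem 1, it suffices to consider odd $a$ and even $b_k$. Let $v_1<\cdots<v_J$ be the distinct biases, with $b_k=v_j$ for $k_{j-1}\le k<k_j$. Then
$$
(1-a+b_k)_+=2\,\#\{v\in2\mathbb Z:a<v\le b_k\},\qquad(1+a-b_k)_+=2\,\#\{v\in2\mathbb Z:b_k\le v<a\}.
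$$
Count only $v\in\{v_1,\ldots,v_J\}$, and use $\sum_{k\ge l}w_k^+=U_l$ and $\sum_{k<l}w_k^-=L_l$. The conditional surrogate risk is at least
$$
2\sum_j\bigl[\mathbb 1(a<v_j)U_{k_{j-1}}+\mathbb 1(a>v_j)L_{k_j}\bigr]\ge2\sum_j\min\{U_{k_{j-1}},L_{k_j}\}.\tag{10}
$$
For the pair (5), the restricted count omits nothing. Also, $U_k$ is non-increasing and $L_k$ is non-decreasing in $k$, so the set in (5) is an initial segment of $[J]$. Both inequalities are then equalities.

**Proof of (a2).** Normalize $b_1=0$. A lattice minimizer must induce the shortest path and make both inequalities tight almost surely. The weights are positive, so every even integer between $a$ and any $b_k$ must be one of the $v_j$. Hence $v_j=2(j-1)$ and $-1\le a\le2J-1$. In the absence of ties, equality in (10) determines $a$. The lattice minimizer is thus unique, and Theorem 1 finishes the proof.

**Proof of (a3).** Necessity follows by skipping one label. For sufficiency, let $l\ge k+3$. Supermodularity of the minimum, together with the monotonicity of $U_k$ and $L_k$, gives
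$$
d(k,l)\ge d(k,k+2)+d(k+1,l)-d(k+1,k+2)\ge d(k,k+1)+d(k+1,l).
$$
By induction, splitting an edge into unit steps never increases its length. ∎

### Two Lemmas for Homoscedastic Data

Until the proof of Theorem 4, $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $F,\pi,\varphi,s,\Gamma$, but not on $K$ or the pair under consideration. Derivatives and subdifferentials of $W$ refer to its first argument.

Put $m(t)=\min\{A(t),A(-t)\}=A(-|t|)$. This function is continuous and positive, and it decays exponentially. We have
$$
W(u,t)\ge\kappa m(t)|u|,\qquad\partial_+W(c,t)-\partial_-W(c,t)\ge\kappa m(t)\quad(c\in\mathcal C),\tag{11}
$$
and $W(\cdot,t)$ has no other knots. Call $s>0$ *resonant* if $s=\gamma/n$ for some $\gamma\in\mathcal D$ and $n\in\mathbb N$. Resonant slopes do not accumulate in $(0,\infty)$.

**Lemma 1.** *The function $e$ is convex, its minimizers form a nonempty compact interval in $(0,\infty)$, and*
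$$
2\int A(t)\varphi\bigl(s(t+\tfrac12)\bigr)dt\le e(s)\le2\int A(t)\varphi(st)\,dt.\tag{12}
$$
*The infimum in (7) is attained by a non-decreasing $v_s$ with values in $s\mathbb Z+\mathcal C$. For each $c\in\mathcal C$, we have $v_s=c$ on a nonempty bounded open set $J_c$. These sets satisfy $J_{c'}=J_c-n$ whenever $c'=c-sn$ with $n\in\mathbb Z$.*

*If $s$ minimizes $e$, there is a function $g$ such that, almost everywhere,*
$$
g(t)\in\partial W(v_s(t),t),\quad|g(t)|\le Cm(t),\quad\sum_{n\in\mathbb Z}g(t-n)=0,\quad\text{and}\quad\int\lfloor t\rfloor g(t)\,dt=0.\tag{13}
$$
*For $s=\rho$, we may also require $g(t)$ to be interior to $\partial W(c,t)$ for almost every $t\in J_c$ and every $c\in\mathcal C$.*

**Proof.** *The profile.* Put
$$
V_x(u)=\sum_{k\in\mathbb Z}W(u-sk,x-k)=\mathbb E\,\Psi(u-s\lceil x+\xi\rceil).
$$
Here $\Psi(u)=\sum_{j\ge1}\varphi(u+sj)+\sum_{j\ge0}\varphi(sj-u)$ for AT, and $\Psi(u)=\varphi(u+s)+\varphi(-u)$ for IT. The function $V_x$ is finite, convex, and coercive, and its knots are exactly $s\mathbb Z+\mathcal C$. Its one-sided derivatives are continuous in $x$ by the first expression and non-increasing in $x$ by the second.

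Let $v_s(x)$ be the smallest minimizer of $V_x$. It is a knot, it is non-decreasing in $x$, and $v_s(x+1)=v_s(x)+s$. It attains (7), because the integral there equals $\int_0^1V_x(v(x))\,dx$.

Let $J_c=\{x:V_x'(c-)<0<V_x'(c+)\}$. The sets $\{x:V_x'(c-)\ge0\}$ and $\{x:V_x'(c+)\le0\}$ are closed and disjoint. They are nonempty since $v_s(x)\to\pm\infty$ as $x\to\pm\infty$. As $\mathbb R$ is connected, $J_c$ is nonempty and open. Its other properties follow from $V_{x+1}(u+s)=V_x(u)$.

*Bounds on $e$.* The choice $v(t)=st$ gives the upper bound in (12). The oscillation of $v_s(t)-st$ is at most $s$, so $|v_s(t)-st-\theta|\le s/2$ for some constant $\theta$. As $\varphi$ is non-increasing,
$$
e(s)\ge\int A(t)\{\varphi(st+s/2+\theta)+\varphi(st+s/2-\theta)\}\,dt.
$$
Convexity of $\varphi$ gives the lower bound.

Thus $e(s)\to\infty$ as $s\to\infty$, and for AT also as $s\to0$. For IT, $A$ is a probability density with mean $1/2$, and $\Psi\ge2\varphi(s/2)$. Hence
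$$
2\varphi(s/2)\le e(s)\le2\varphi(0)+\varphi'(0)s+o(s)\qquad(s\to0),
$$
so $\inf e<e(0+)$.

*Subgradients.* Choose the 1-periodic function $\theta(x)\in[0,1]$ for which $(1-\theta)V_x'(v_s(x)-)+\theta V_x'(v_s(x)+)=0$. Put
$$
g_s(t)=(1-\theta(t))\,\partial_-W(v_s(t),t)+\theta(t)\,\partial_+W(v_s(t),t).
$$
For large $|t|$, we have $|g_s(t)|=m(t)\sum_i\lambda_i$. So $g_s$ has the first three properties in (13). It is interior to the subdifferential on each $J_c$.

Let $\tau(s)=\int\lfloor t\rfloor g_s(t)\,dt$. The difference $v_{s'}-v_s$ is $(s'-s)\lfloor t\rfloor$ plus a bounded 1-periodic function, and the latter integrates to zero against $g_s$. Therefore
$$
e(s')-e(s)-(s'-s)\tau(s)=\int\bigl[W(v_{s'},t)-W(v_s,t)-g_s\,(v_{s'}-v_s)\bigr]dt\ge0.\tag{14}
$$
So $e$ is convex, with subgradient $\tau(s)$ at $s$. The preceding bounds now give the claim about its minimizers.

*The last condition in (13).* Between consecutive resonant slopes, the order of the points $sk+c$ is fixed. The slopes of $V_x$ depend only on this order. Hence $v_s(x)=sk+c$ with $(k,c)$ independent of $s$, and $v_s(x)$ crosses no point of $\mathcal C$. It follows that $e$ is affine between resonances.

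Let $s$ minimize $e$, and take $s_-<s<s_+$ with no resonance in $[s_-,s_+]\setminus\{s\}$. Then $\tau(s_-)\le0\le\tau(s_+)$. Equality holds in (14) from $s_\pm$ to $s$, so $g_{s_\pm}(t)\in\partial W(v_s(t),t)$ almost everywhere. A convex combination of $g_{s_-}$ and $g_{s_+}$ satisfies (13).

Finally, let $s=\rho$. If the minimizing interval is nondegenerate, then $\tau(\rho)=0$, and we take $g=g_\rho$. Otherwise $\tau(s_-)<0<\tau(s_+)$, and the convex combination can also give positive weight to $g_\rho$. In both cases $g$ is interior on each $J_c$. ∎

Now fix a minimizer $s$ of $e$, write $v=v_s$, and take $g$ from Lemma 1. Define
$$
B(u,t)=W(u,t)-W(v(t),t)-g(t)(u-v(t))\ge0.
$$
We compare a pair $(a,\boldsymbol b)$ of finite risk with the *reference pair* $(v,(sk)_k)$. Put $\alpha=a-v$, $\beta_k=b_k-sk$, and $p(x)=\pi(x/K)$. For $k\in[K-1]$, define
$$
W_k=\int_0^KW(a(x)-b_k,x-k)\,p(x)\,dx,\qquad B_k=\int_0^KB(a(x)-b_k,x-k)\,p(x)\,dx,
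$$
$$
T_k=\int_0^Kg(x-k)(\alpha(x)-\beta_k)\,p(x)\,dx,\qquad o_k=\int_{k-1}^{k+1}|\alpha(x)-\beta_k|\,dx.
$$
Let $W_k^0\le C$ be the value of $W_k$ at the reference pair. Then $W_k-W_k^0=B_k+T_k$. By (11) and (13),
$$
o_k+|T_k|+B_k\le C(1+W_k),\qquad|\beta_{k+1}-\beta_k|\le o_k+o_{k+1}.\tag{15}
$$

For AT, we have $KR=\sum_kW_k$. For IT, the clipping in (1) adds the non-negative term
$$
\int_0^K\bigl[F(-x)\varphi(b_1-a(x))+F(x-K)\varphi(a(x)-b_{K-1})\bigr]p(x)\,dx,
$$
which is $O(1)$ when $\alpha$ and $\beta$ are uniformly bounded.

Exact minimizers exist. Indeed, minimizing pointwise in $a$ leaves a finite convex function of $\boldsymbol b$, which is coercive on $\{b_1=0\}$ by (15).

**Lemma 2.** *Every $\Gamma$-minimizer satisfies $\sum_kB_k\le C$. It also satisfies $o_k\le C$ for $k$ within any fixed distance of $0$ or $K$. Conversely, a family of ordered pairs with all $B_k=0$ and with $\alpha,\beta$ bounded uniformly in $K$ consists of $\Gamma$-minimizers for some fixed $\Gamma$.*

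**Proof.** The main task is to control the linear terms $T_k$. For a large $N$, to be fixed later, put
$$
\epsilon_k=e^{-\min\{k,K-k\}/N},\qquad\chi_k=1-\epsilon_k\qquad(0\le k\le K).
$$
We claim that, with $C$ independent of $N$,
$$
\Bigl|\sum_k\chi_kT_k\Bigr|\le C\sum_l\Bigl(\frac{\epsilon_l}N+\frac1K\Bigr)o_l.\tag{16}
$$

Let $H(t)=\sum_{n\ge0}g(t-n)=-\sum_{n<0}g(t-n)$. Fix $\kappa$ such that $|g(t)|,|H(t)|\le Ce^{-\kappa|t|}$, and let $N\ge\max\{1,4/\kappa\}$. Since $g(t)=H(t)-H(t-1)$, we have
$$
\int g=0,\qquad\int H=-\int\lfloor t\rfloor g(t)\,dt=0.
$$

Extend $\alpha$ by $\beta_1$ on $x<0$ and by $\beta_{K-1}$ on $x>K$, and put $\beta_K=\beta_{K-1}$. Chaining the second inequality of (15) gives
$$
\int_n^{n+1}|\alpha-\beta_k|\le2\sum_{|l-k|\le|n-k|+1}o_l\qquad(n\in\mathbb Z,\ k\in[K]).
$$
Consequently,
$$
S_k:=\int_{\mathbb R}e^{-\kappa|x-k|/2}|\alpha(x)-\beta_k|\,dx\le C\sum_le^{-\kappa|l-k|/2}o_l.
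$$

Let $T_k'=p(k)\int_{\mathbb R}g(x-k)(\alpha(x)-\beta_k)\,dx$. For $x\in[0,K]$, we have $|p(x)-p(k)|\le C|x-k|/K$. For $x\notin[0,K]$, we have
$$
\chi_k\le\epsilon_k(e^{|x-k|/N}-1)\le\epsilon_k|x-k|e^{|x-k|/N}/N.
$$
Thus $\chi_k|T_k-T_k'|\le C(\epsilon_k/N+1/K)S_k$.

Summation by parts, using $\chi_0=\chi_K=0$ and $\int g=\int H=0$, gives
$$
\sum_k\chi_kT_k'=\sum_{k=1}^K\bigl[\chi_kp(k)-\chi_{k-1}p(k-1)\bigr]\int_{\mathbb R}H(x-k)(\alpha(x)-\beta_k)\,dx.
$$
The $k$th term is again at most $C(\epsilon_k/N+1/K)S_k$ in absolute value. Summing and using $\epsilon_k\le\epsilon_le^{|k-l|/N}$ proves (16).

By (15), we can fix $N$ so that the right side of (16) is at most $\sum_l(\epsilon_l/2+C/K)(1+W_l)$. Since $\sum_{k=1}^{K-1}\epsilon_k\le2N$,
$$
\begin{aligned}
\sum_k(W_k-W_k^0)&=\sum_k\chi_k(B_k+T_k)+\sum_k\epsilon_k(W_k-W_k^0)\\
&\ge\sum_k\chi_kB_k+\frac12\sum_k\epsilon_kW_k-C-\frac CK\sum_kW_k.
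\end{aligned}\tag{17}
$$
For a $\Gamma$-minimizer, comparison with the reference pair gives $\sum W_k\le\sum W_k^0+C\le CK$. Then (17) bounds $\sum\chi_kB_k$ and $\sum\epsilon_kW_k$ by $C$. The first two assertions follow from (15).

Applied to an exact minimizer, (17) also gives $K\inf R\ge\sum W_k^0-C$. If $\alpha$ and $\beta$ are bounded, then so are $o_k$ and $T_k$, and (16) gives $\sum T_k=O(1)$. If moreover all $B_k=0$, then $KR=\sum W_k^0+O(1)$. This proves the converse. ∎

### Proof of Theorem 3

**Proof of (b1).** Take $s=\rho$ and the interior choice of $g$. Extend $\boldsymbol b$ to $\mathbb Z$ with increments $\rho$ beyond both ends. By (11), for $c\in\mathcal C$,
$$
B(u,t)\ge\kappa m(t)(u-c)_+\ \text{ if }v(t)<c,\qquad B(u,t)\ge\kappa m(t)(c-u)_+\ \text{ if }v(t)>c.\tag{18}
$$
For almost every $t\in J_c$, interiority gives $B(u,t)\ge\mu(t)|u-c|$ with $\mu(t)>0$.

Fix $\gamma=c-c'\in\mathcal D$ and an integer $n\ge\gamma/\rho$. We show that
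$$
\sum_{k\in\mathbb Z}(b_k+\gamma-b_{k+n})_+\le C.\tag{19}
$$
For $t\in J_c$, we have $v(t-n)=c-\rho n\le c'$, and equality implies $t-n\in J_{c'}$. So there is a set $J\subset J_c$ of positive measure on which, for all $u$,
$$
B(u,t)\ge\kappa|u-c|,\qquad B(u,t-n)\ge\kappa(u-c')_+.
$$
For $t\in J$ and $x=k+t$, it follows that
$$
(b_k+\gamma-b_{k+n})_+\le C\bigl[B(a(x)-b_k,t)+B(a(x)-b_{k+n},t-n)\bigr].
$$
Averaging over $J$ bounds the left side by $C(B_k+B_{k+n})$, provided $k,k+n\in[K-1]$ and $k+J\subset[0,K]$. These bounds are summable by Lemma 2. The other terms of (19) vanish except for boundedly many near the ends, and those are bounded by Lemma 2 and (15). This proves (19).

Take a word attaining $M$, with sum $z>0$. Chaining (19) along its letters, and also using $(\gamma,n)=(0,1)$, gives
$$
\sum_{k\in\mathbb Z}\delta_k\le C,\qquad\delta_k:=(b_k+z-b_{k+M})_++(b_k-b_{k+1})_+.\tag{20}
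$$
Each $k$ with $b_{k+M}\le b_k$ contributes at least $z$. This proves (b1).

**Proof of (b2).** Fix $c\in\mathcal C$ and $x_0\in J_c$. Put $k^+(x)=\lceil x-x_0\rceil+1$ and $k^-(x)=\lfloor x-x_0\rfloor-1$. Then $v(x-k^+)<c<v(x-k^-)$, and $x-k^\pm$ is bounded. By (18) and Lemma 2, treating the ends as before,
$$
\int_0^K\eta(x)\,dx\le C,\qquad\eta(x):=(a(x)-c-b_{k^+})_++(b_{k^-}+c-a(x))_+.\tag{21}
$$

Call $j\in\mathbb Z$ *wrong for $x$* in either of two cases:

- $j\ge k^+$ and $a(x)\ge c+b_j+z/2$;
- $j\le k^--M$ and $a(x)<c+b_j+z/2$.

Let $Q$ be the integer interval from $k^+$ to $j$ in the first case, and from $j$ to $k^-$ in the second. Steps of length $M$ followed by unit steps give
$$
b_{i'}\ge b_i+z\lfloor(i'-i)/M\rfloor-\sum_{l=i}^{i'}\delta_l\qquad(i\le i').
$$
So a wrong index satisfies $\eta(x)+\sum_{l\in Q}\delta_l\ge z|Q|/(4M)$.

At most $16M\eta(x)/z$ wrong indices have $|Q|\le8M\eta(x)/z$. The others have $\sum_{l\in Q}\delta_l\ge z|Q|/(8M)$. By (20), such intervals have bounded length, and only boundedly many exist in all of $\mathbb Z$. Each is associated with a set of $x$ of measure at most two. Hence the number $n(x)$ of wrong indices satisfies $\int_0^Kn(x)\,dx\le C$.

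Choose an integer $j_0$ with $|j_0-x_0-M/2|\le1/2$, and set $t_k=c+b_{k-j_0}+z/2$. The resulting classifier obeys
$$
\min\{K,\,1+k^--M+j_0\}-n(x)\le f(x)\le\max\{1,\,k^++j_0\}+n(x).
$$
So $|f(x)-x|\le M/2+3+n(x)$, which proves the first claim.

The Bayes prediction for $\ell_{\rm ab}$ is $\lceil x\rceil$. The conditional excess risk of a label $j$ is the sum of $|2F(x-k)-1|$ over the class boundaries $k$ separating $j$ from $\lceil x\rceil$. Since $\omega'=2F-1$ on $(0,\infty)$, comparison with an integral gives
$$
\omega(|j-x|-2)\le\text{conditional excess risk of }j\le\omega(|j-x|+2).\tag{22}
$$
The second claim follows because $\omega$ is non-decreasing and 1-Lipschitz.

**Proof of (b3).** For later use, we work with any minimizer $s$ of $e$.

First choose $P\in\mathbb N$ such that allowing the extra letters $\pm Ps$ does not change $M(s)$. If $s=\gamma/n$ is resonant, take $P=n$. Otherwise, every nonzero letter has $\lceil\gamma/s\rceil-\gamma/s\ge\kappa$. A word with positive sum and cost below $M(s)$ then has bounded sum and boundedly many nonzero original letters. For large $P$, its extra letters must cancel, which contradicts the definition of $M(s)$.

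For $k\in\mathbb Z$, let $\hat b_k$ be the supremum of the sums of words of cost at most $k$, allowing the extra letters. It is finite because it is at most $sk$. The sequence $\hat b_k$ is non-decreasing, and
$$
\hat b_{k+\lceil\gamma/s\rceil}\ge\hat b_k+\gamma\quad(\gamma\in\mathcal D),\qquad\hat b_{k+P}=\hat b_k+Ps,\qquad\hat b_0=\cdots=\hat b_{M(s)-1}=0.\tag{23}
$$
Thus $sk+c\le sl+c'$ implies $\hat b_k+c\le\hat b_l+c'$. We may therefore define a non-decreasing function by $\hat a(x)=\hat b_k+c$ whenever $v(x)=sk+c$.

For each $c\in\mathcal C$, the inequality $v(x-k)\le c$ implies $\hat a(x)-\hat b_k\le c$, and likewise with $\ge$. So $\hat a(x)-\hat b_k$ equals $v(x-k)$ if the latter is a knot, and otherwise lies in the same closed linear piece of $W$. Hence all $B_k$ vanish.

The differences from the reference pair are periodic and bounded. By Lemma 2, the restrictions of $(\hat a,\hat{\boldsymbol b})$ are $\Gamma$-minimizers for a fixed $\Gamma$. Taking $s=\rho$ in (23) proves (b3).

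**Proof of (b4).** Since $2c_i\in\mathcal D$, there are rationally independent letters $\gamma_1,\ldots,\gamma_r$. Put $n=\lceil(\bar\gamma/s)^{1/r}\rceil$. The $(n+1)^r$ numbers $\sum_in_i\gamma_i$ with $0\le n_i\le n$ are distinct and lie in an interval of length $rn\bar\gamma$. Two of them differ by some $z$ with $0<z\le r\bar\gamma n^{1-r}$. This $z$ is the sum of a word with at most $rn$ letters, whose cost is at most $z/s+rn\le2rn$. ∎

### Proof of Theorem 4

For Gaussian noise, $\omega(y)\asymp\min\{y^2/\sigma,y\}$ on $y\ge0$.

**Proof of (c1).** For AT, (12) gives
$$
e(y/\sigma)/\sigma\to e_\infty(y):=2\int\Phi(t)\varphi(yt)\,dt\qquad(y>0).
$$
The limit diverges at $0$ and $\infty$, and $e_\infty''(y)=2\sum_i\lambda_ic_i^2\Phi(c_i/y)/y^3>0$. By convexity, $\sigma s$ converges to its unique minimizer. For the hinge loss,
$$
e_\infty'(1/q)=-2\int_{-\infty}^qt\Phi(t)\,dt=(1-q^2)\Phi(q)-q\Phi'(q),
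$$
so $1/s\sim q\sigma$ with $q$ as in (c3).

For IT, put $\mu=-\varphi'(0)$, $c_*=\min_i|c_i|$, and
$$
\psi(u)=\varphi(u)-\varphi(0)+\mu u=\sum_{c_i>0}\lambda_i(u-c_i)_++\sum_{c_i<0}\lambda_i(c_i-u)_+.
$$
Let $Z$ have density $A$, so that $Z$ is $\xi$ plus an independent uniform variable on $[0,1]$. For fixed $y>0$, put $s_y=c_*/(y\sigma\sqrt{2\log\sigma})$. By the Gaussian tail estimate, both $\mathbb E\psi(s_yZ)$ and $\mathbb E\psi(s_y(Z+1/2))$ equal $s_y\sigma^{1-y^2+o(1)}$.

If $y<1$, then (12) gives $e(s_y)>2\varphi(0)=e(0+)$ for large $\sigma$. Convexity then gives $s<s_y$. If $y>1$, then
$$
2\varphi(0)-\mu s\le2\varphi(s/2)\le e(s)\le e(s_y)\le2\varphi(0)-(\mu-o(1))s_y.
$$
Letting $y\to1$ from both sides yields $1/s\sim\sigma\sqrt{2\log\sigma}/c_*$.

**Proof of (c2)–(c4).** By (b2), $\mathcal E(\sigma)\le\omega(M/2+5)$. By (b4) and (c1), $M=O(\nu^{1/r})$. This proves (c4) and the upper bound in (c2).

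For the lower bounds, let $r=1$ and take a lattice minimizer from Theorem 1. Put $n=\lfloor\bar\gamma/\rho\rfloor$ and $L=\Delta n/\bar\gamma\sim\Delta/\rho$. Applying (19) to $(-\bar\gamma,-n)$ gives $\sum_k(b_k-\bar\gamma-b_{k-n})_+\le C$, with $C$ independent of $K$.

Combine this with (20) and (21). On any interval $Q\subset[0,K]$, outside a set of measure at most $C$, the values of $a$ lie in an interval of length $\bar\gamma|Q|/n+C$. There are therefore at most $|Q|/L+C$ such values. For any labeling $f$ of $a$,
$$
|\{x\in Q:|f(x)-x|\le y\}|\le2y(|Q|/L+C)+C.
$$
Partition $[0,K]$ into intervals of length about $\sqrt K$. Since $\pi$ is Lipschitz, $\Pr(|f(X)-X|\le y)\le2y/L+o(1)$ as $K\to\infty$, uniformly for $0\le y\le L/2$. By (22),
$$
\mathcal E_0(\sigma)\ge\frac2L\int_0^{L/2}\omega(y-2)\,dy.\tag{24}
$$
Since $L\asymp\nu\ge\sigma$, this completes (c2).

For the hinge loss, $\Delta=2$, so $L/2\sim1/\rho$. For IT, the right side of (24) is $(1+o(1))L/4$, which gives the stated bound. For AT, let $G$ be standard normal. Adding the Bayes error to the right side of (24) gives, asymptotically,
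$$
\frac\sigma q\int_0^q\mathbb E|y+G|\,dy=\sigma\,\frac{2\,\mathbb E(G+q)_+^2-1-q^2}{2q}.
$$
The equation for $q$ gives $\mathbb E(G+q)_+^2=(1+q^2)\Phi(q)+q\Phi'(q)=2\Phi(q)$. This proves (c3).

**Proof of (c5).** Here $\kappa$ depends only on $\varphi$.

*Slopes with large $M(s)$.* Call a letter $\gamma$ *irrational* if $\gamma/\bar\gamma\notin\mathbb Q$, and put $\zeta=1/(4|\mathcal D|)$. Multiples of an irrational number are equidistributed modulo one. By a union bound, there are infinitely many $n$ such that $n\gamma/\bar\gamma$ is at distance at least $\zeta$ from $\mathbb Z$ for every irrational letter. Take a large such $n$, and put $s=\bar\gamma/n$.

A word with sum $z>0$ and $j$ irrational letters costs at least $z/s+\zeta j$. If $z\ge1$, this is at least $n/\bar\gamma$.

If $z<1$, the remaining letters sum to a number of size $O(j+1)$ in the cyclic group generated by $\mathcal D\cap\mathbb Q\bar\gamma$. So $z$ is an integer combination of the knots with coefficients $O(j+1)$. By (9), the cost is at least $\kappa n(j+1)^{1-r}+\zeta j$. Minimizing over $j$ and using (b4) gives $M(s)\asymp n^{1/r}$.

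*These slopes are optimal for suitable $\sigma$.* At each fixed slope, $e$ is continuous in $\sigma$, since $V_x(u)$ is jointly continuous and locally uniformly coercive. Fix any large $\sigma_0$, and take $n$ so large that $s$ lies below all minimizers of $e$ at $\sigma_0$.

Consider the set of $\sigma\ge\sigma_0$ for which $e(s')<e(s)$ for some $s'>s$, and the corresponding set with $s'<s$. These sets are relatively open, and they are disjoint by convexity. The first contains $\sigma_0$, and by (c1) the second contains all large $\sigma$. So some $\sigma>\sigma_0$ belongs to neither. At that $\sigma$, the slope $s$ minimizes $e$, and $n\asymp\nu$.

*The error of the clustered solution.* Take $(\hat a,\hat{\boldsymbol b})$ from the proof of (b3), with $P=n$. Applying (23) to $\gamma$ and $-\gamma$ gives
$$
\hat b_{k+\lfloor\gamma/s\rfloor}\le\hat b_k+\gamma\le\hat b_{k+\lceil\gamma/s\rceil}.
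$$
So if a value $y$ is taken by $l$ consecutive biases, then $y+\gamma$ is taken by at least $l-1$.

Complete $\bar\gamma$ to rationally independent letters $\bar\gamma,\gamma_2,\ldots,\gamma_r$. The sums $\sum_{i\ge2}n_i\gamma_i$ with $0\le n_i\le M(s)/(2r)$ are distinct modulo $\bar\gamma$. Starting from the run at zero in (23), we find that each is taken by at least $M(s)/2$ consecutive biases. There are thus at least $(M(s)/(2r))^{r-1}$ such runs per period $n$.

For $x_0\in J_c$, we have $\hat a(x_0+k)=\hat b_k+c$. Since $\hat a$ is non-decreasing, each run makes it constant on an interval of length at least $M(s)/2-1$. As $M(s)^r\asymp n$, these intervals have probability at least $\kappa$ in the limit $K\to\infty$.

On at least half of each interval, any labeling of $\hat a$ has $|f(x)-x|\ge M(s)/8-1$. Since $M(s)=o(\sigma)$, (22) yields
$$
\mathcal E(\sigma)\ge\kappa\,\omega(M(s)/8-3)\ge\kappa\,\nu^{2/r}/\sigma.
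$$
As $\sigma_0$ was arbitrarily large, (c5) follows. ∎
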